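# LIN-LSH: Random Projection and Approximate Nearest Neighbor Indexing in Input-Sparsity Time on a Word RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) methods such as DET-LSH index $n$ points in $\mathbb R^d$ in $O(nd)$ time, but their query bounds are linear in $n$. The best known query exponents require superlinear indexing time. We show that linear indexing time suffices for the best exponent known at near-linear indexing time, up to an arbitrarily small loss. We work on a word RAM, with integer coordinates and dimension bounded by a polynomial in $n$.

First, for every fixed $\varepsilon>0$, we compute a Johnson–Lindenstrauss embedding of a dataset into $O(\log n)$ dimensions in expected time $O(\mathrm{nnz}+d+n\log n)$, where $\mathrm{nnz}$ counts its nonzero entries. Second, for fixed $c>1$ and $\eta>0$, we build an index of $O(n+d)$ words within the same time bound. For a query independent of the random bits, it returns $c$-approximate $k$ nearest neighbors with high probability in expected time $O(n^{\rho+\eta}+(d+k)n^\eta+kd)$, where $\rho=(2c^2-1)/c^4$. On dense data with $d\ge\log n$, the indexing time is $O(nd)$, which is optimal. The results are asymptotic, and the hidden constants are large.

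## 1 Introduction

**Background and Problem.** An index for approximate nearest neighbor (ANN) search must be built before it answers anything. Wei, Peng, Lee and Palpanas [24] made this cost a main design goal, and they compare methods by charging it to the first query. Ideally, an index would cost no more than a constant number of scans of the data. We ask how fast queries can be under that budget.

**Prior Work.** SRS [22], PM-LSH [26] and DET-LSH [24] use a constant number of projections and verify up to a constant fraction of the dataset. DET-LSH builds its index in $O(nd)$ time. A second line of work obtains polynomially sublinear queries with near-linear space [15, 20]. It leads to the data-dependent structure of Andoni, Laarhoven, Razenshteyn and Waingarten [6], which has indexing time $dn^{1+o(1)}$ and query exponent

$$\rho(c)=\frac{2c^2-1}{c^4}=1-\Big(1-\frac1{c^2}\Big)^2 .$$

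**Limitations and Motivation.** Three steps keep the second line of work from linear time.

1. *Projection.* Reducing to $O(\log n)$ dimensions costs $O(\log n)$ per nonzero with sparse matrices [14]. Fast transforms cost $O(\log\log n)$ per coordinate when $d$ is large enough [5].
2. *Partitioning.* Each point is tested against an unbounded number of filters and cluster centers.
3. *Radii.* The structure serves one radius, and the standard reduction from nearest neighbor search adds logarithmic factors [10].

**Our Method.** LIN-LSH removes all three overheads. Its encoding phase uses a trie of the coordinate bits to discard bits that barely affect distances. The remaining bits are projected at constant amortized cost per nonzero. Its indexing phase splits all radii together into bounded instances of total size $O(n)$. Each instance gets a tree of constant depth whose levels read short, independent projections. A node sees so few distinct values that its data-dependent partition can be found by exhaustive search and applied by table lookup.

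The contributions are as follows. They hold in the model of Section 3.2, for fixed accuracy parameters.

- We compute a Johnson–Lindenstrauss (JL) embedding of a dataset in expected time $O(\mathrm{nnz}+d+n\log n)$ (Theorem 1). To our knowledge, this was not known even for dense data of polylogarithmic dimension.
- In the same time we build one index for all $k$ and all radii, with query exponent $\rho(c)+\eta$ (Theorem 2). A variant supports insertions (Corollary 1).
- For dense data with $d\ge\log n$ and $k=1$, the index and the first $n^{1-\rho(c)-\eta}$ queries cost $O(nd)$ in total. An index and a single query already require $\Omega(nd)$ (Theorem 3).

**Table 1: Bounds for dense data, $d\ge\log n$ and $k=1$.**

| Method | Indexing time | Query time | Guarantee |
|---|---|---|---|
| DET-LSH [24] | $O(nd)$ | $O(nd)$ | ratio $c^2$ |
| Andoni et al. [6] | $dn^{1+o(1)}$ | $n^{\rho(c)+o(1)}+dn^{o(1)}$ | ratio $c$, one radius |
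| LIN-LSH | $O(nd)$ | $O(n^{\rho(c)+\eta}+dn^\eta)$ | ratio $c$ |

## 2 Related Work

### 2.1 LSH-based Methods

At near-linear space, $\rho(c)$ is optimal in the list-of-points model [6]. McCauley [18] improves it outside that model by function inversion, at the price of $n^{1+\Omega(1)}$ indexing time. We know of no better exponent with $n^{1+o(1)}$ indexing time. PDET-LSH [25] is a recent extension of DET-LSH.

Our local partition adapts the method of [6, 7], which removes dense balls and splits the remainder by random caps. The exponent comes from those papers. Our contribution is to reach it in linear time. Combining small, exhaustively constructed components also appears in Ahle's Las Vegas structures [2].

### 2.2 Fast Projections

Fast versions of the JL lemma [13] begin with [1, 4]. For target dimension $K$, Ailon and Liberty [5] obtain $O(d\log K)$ time per point when $K\le d^{1/2-\Omega(1)}$. The mailman algorithm [17] takes $O(Kd/\log d)$ time for $\log d\le K\le d$. For $K=\Theta(\log n)$, this is linear only when $d=n^{\Omega(1)}$.

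At constant distortion, JL matrices with $O(\log n)$ rows need $\Omega(\log n)$ nonzeros in some column in the worst case [19]. That bound does not apply here. We use a dense matrix, word-level parallelism, and a rounding that depends on the dataset.

### 2.3 Tree Structure

Shifted quadtrees are a classical ANN tool [9]. Pruning their nonbranching paths to compress a point set is due to Indyk, Razenshteyn and Wagner [11]. The difficulty this creates for new query points is studied in [12]. We prune to save time, with a precision that depends on sparsity. Our sorting routine adapts the range reduction of Kirkpatrick and Reisch [16]. Our multiplication routine combines carry-save addition [23] with grouping by digits, as in [21].

## 3 Preliminaries

### 3.1 Problem Definition

Let $\mathcal D$ consist of $n$ points in $\mathbb R^d$, and let $o_i^*$ be the $i$-th nearest of them to a query $q$ in Euclidean distance. We write $B(a,s)$ for the closed ball with center $a$ and radius $s$.

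**Definition 1 ($c$-$k$-ANN).** A $c$-$k$-ANN query returns $k$ different members $o_1,\dots,o_k$ of $\mathcal D$ with $\|o_i-q\|\le c\|o_i^*-q\|$ for every $i$.

**Definition 2 (Capped range query).** A range query with radius $r$, cap $k$ and ratio $c$ returns at most $k$ points, all in $B(q,cr)$. Its answer is *complete* if it has $k$ points or includes every data point in $B(q,r)$.

### 3.2 Model of Computation

We use a word RAM with $\Theta(\log n)$-bit words. Arithmetic, shifts, bitwise operations and drawing a random word take constant time.

Fix a constant $C\ge1$. Data and query coordinates are integers of absolute value below $U$, where $U,d\le n^C$. A point is given as its nonzero entries in index order, and the dataset remains readable at query time. Queries and insertions are independent of the random bits. *With high probability* means with probability at least $1-n^{-C}$. Hidden constants depend on $C$ and the accuracy parameters, and $n$ is sufficiently large.

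**Table 2: Notations.**

| Notation | Description |
|---|---|
| $N$ | $\mathrm{nnz}(\mathcal D)+d+n\log n$ |
| $\bar d$ | Largest number of nonzeros in a data point or the query (at least 1) |
| $c_0,\varepsilon$ | Internal ratio in $(1,c)$ and a small constant |
| $\alpha,\rho'$ | $1-1/c_0^2$ and $\rho(c_0)+13\varepsilon$ |
| $K$ | Dimension of the main projected space, $\Theta(\log n)$ |
| $h,L$ | Large integer constants |
| $m,K'$ | $\lceil n^{1/L}\rceil$ and a dimension $\Theta(\log m)$ |

Section 5.2 fixes the parameters. We use the fact that nonempty strings of $O(\log n)$-bit integers, of total length $S$, can be sorted in $O(S+n)$ time [3].

### 3.3 Random Projections

**Lemma 1 (Achlioptas [1]).** Let $A$ be uniform in $\{\pm1\}^{K\times d}$, and let $0<\varepsilon\le1/2$. For every fixed $v$, the value $\|Av\|/\sqrt K$ lies in $(1\pm\varepsilon)\|v\|$, except with probability at most $2e^{-\varepsilon^2K/8}$.

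For a standard normal $Z$, we use $\Pr[Z\ge t]\le e^{-t^2/2}$ for $t\ge0$, and $\Pr[t\le Z\le2t]=\Omega(e^{-t^2/2}/t)$ for $t\ge1$.

### 3.4 Bit Planes

Consider $n$ vectors with nonnegative $w$-bit entries, where $w=\Theta(\log n)$ is a power of two. *Plane $j$* of a vector is the increasing list of indices whose $j$-th most significant bit is 1. Two vectors share their first $j$ planes exactly when they lie in the same dyadic cube of side $2^{w-j}$.

The *plane order* compares vectors lexicographically by their planes. Each dyadic cube is an interval in this order. The *plane trie* is the trie of the sequences of planes. A *segment* is a maximal run of consecutive trie edges that have the same set of vectors below them. There are at most $2n$ segments.

The *weight* of a vector $z$ is $\omega(z)=\mathrm{nnz}(z)+w$. The *representative* of a segment $e$ is its lightest vector, with ties broken by identifier. Its weight is denoted $\omega(e)$.

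## 4 The LIN-LSH Method

### 4.1 Encoding Phase

Choose $w$ with $2^{w-1}\ge2U$. Draw one integer $\sigma$ uniformly from $[U,U+2^{w-1})$ and shift every coordinate by it. Let $\Delta_j(o)_i$ be the $j$-th bit of $o_i+\sigma$ minus the $j$-th bit of $\sigma$. Then

$$o=\sum_{j=1}^w2^{w-j}\Delta_j(o),$$

and each $\Delta_j(o)\in\{-1,0,1\}^d$ is supported on the nonzero coordinates of $o$.

Build the plane trie of the vectors with entries $(o_i+\sigma)\ \mathrm{XOR}\ \sigma$. These have the same supports as the data points. Trie nodes correspond to dyadic cubes of the shifted points. All points of a segment have the same $\Delta_j$ for every plane $j$ of that segment.

If a segment $e$ begins at plane $j$, let $Q_e$ be the dyadic cube of side $\ell_e=2^{w-j}$ containing its shifted points. Call $e$ *heavy* if it has at least $w$ points. Call it *safe* if its shifted representative has $\ell_\infty$-distance at least $\ell_e/\omega(e)^3$ from every integer point outside $Q_e$.

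**Algorithm 1: Pruned Projection**

1. In every safe segment that is not heavy, keep only the first $1+\lceil6\log_2\omega(e)\rceil$ planes. In the other segments, keep all planes.
2. Define $\tilde o$ as the sum of $2^{w-j}\Delta_j(o)$ over the kept planes on the path of $o$.
3. Draw $A\in\{\pm1\}^{K\times d}$ uniformly. Multiply each segment's contribution by $A$, and add the results down the trie to obtain $y(o)=A\tilde o$.

We store $A$, $\sigma$, the plane order, and one $w$-bit mask of kept planes per point. Any $y(o)$ can then be recomputed in $O(K\bar d)$ time.

For a query $q$, take the largest dyadic cube that contains the shifted query and fewer than $w$ shifted data points. Its points form the *exceptional set* $E(q)$. If no such cube exists, $E(q)$ is empty.

### 4.2 Indexing Phase

**Cubes.** Put $r_0=\sqrt K/\varepsilon$. Scale the projected space by the integer $\lceil2cr_0\rceil$, so that nonzero distances exceed $cr_0$. The *radii* are $r_0,(1+\varepsilon)r_0,\dots$, up to a polynomial upper bound on all distances between projected points and queries.

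For radius $r$, let $\ell$ be the power of two with

$$\frac{\varepsilon r}{2\sqrt K}<\ell\le\frac{\varepsilon r}{\sqrt K}.$$

At this radius, *cubes* are dyadic cubes of side $2^h\ell$, and *subcubes* are those of side $\ell$.

Translate the space so that all possible coordinates are nonnegative. Add a random integer vector whose coordinates are independent and uniform modulo the largest cube side. Store the identifiers of the resulting points in plane order. A cube is *crowded* if it has more than $n^\varepsilon$ occupied subcubes. For each radius and each crowded cube, build a constant number of independent table trees.

**Table trees.** Put the origin at the lowest corner of the cube, and take $(1+\varepsilon)r$ as the unit of length. The lowest corners of the occupied subcubes are called *codes*. A code is described by a vector in $\{0,\dots,2^h-1\}^K$, so it fits in $O(1)$ words. It is stored with its interval in the plane order. All codes, and all queries within $r$ of the cube, have norm at most $2^h$.

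Let $R=2^{h+1}$ and $\mathcal N=\frac{\varepsilon^3}{2\sqrt{K'}}\mathbb Z^{K'}$. Every point of $\mathbb R^{K'}$ is within $\varepsilon^3/4$ of $\mathcal N$. Draw independent sign matrices $A_1,\dots,A_L$ of size $K'\times K$. Let $\varphi_j(v)$ be a nearest lattice point to

$$\frac{A_jv}{(1+3\varepsilon)\sqrt{K'}},$$

replaced by $0$ if its norm exceeds $R$.

A lattice point of norm at most $2R$ has $\ell_1$-norm $O(K')$ in lattice units. In signed unary it takes $O(\log m)$ bits, so it addresses a table of size $m^{O(1)}$.

The root of the table tree holds all codes. A node is a leaf if it has depth $L$ or holds at most $n^\varepsilon$ codes. Any other node, at depth $j$, computes the distribution $\mu$ of $\varphi_{j+1}(v)$ over its codes and runs Algorithm 2 with fresh randomness. It gets one child for every nonempty cell, including the internal cells. That child holds the codes whose images lie in the cell.

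**Local partitions.** Set

$$\lambda=1-\frac{\varepsilon^2}4,\quad M=\Big\lceil\frac{\ln(R/\varepsilon)}{\ln(1/\lambda)}\Big\rceil,\quad G=\Big\lceil\frac M\varepsilon\Big\rceil,\quad T=\lceil m^{1/G}\rceil,\quad t=\sqrt{2(1-\varepsilon)\ln T}.$$

A *cell* $(S,a,s,i)$ consists of a set $S\subseteq B(a,s)$ and a counter $i$. It is either a ball cell or a shell cell.

**Algorithm 2: Local Partition**

Start from the ball cell $(\operatorname{supp}\mu,0,R,0)$ and apply the following rules recursively.

1. A **ball cell** is terminal if $i=G$ or $s\le\varepsilon$. Otherwise, *peel* it:
   - Remove $S\cap B(a,\lambda s)$.
   - While the remainder $S'$ has $\mu(S')>1/m$ and some $a'\in\mathcal N$ has $\mu(S'\cap B(a',\lambda s))\ge\mu(S')/T$, remove that intersection.
   - Each removed set becomes a child ball cell, with its own center, radius $\lambda s$ and counter $i$. The remainder becomes the child shell cell $(S',a,s,i)$.
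2. A **shell cell** is terminal if $\mu(S)\le1/m$. Otherwise, *split* it:
   - Draw independent standard Gaussian vectors $g_1,\dots,g_T$.
   - Assign $x\in S$ to the first $g_p$ with $\langle g_p,(x-a)/\|x-a\|\rangle\in[t,2t]$. If there is none, $x$ goes to no child.
   - The set assigned to $g_p$ becomes a child ball cell with center $a$, radius $s$ and counter $i+1$.

A path has at most $M$ radius reductions and $G$ splits. Each point therefore belongs to $O(1)$ cells.

### 4.3 Query Phase

**Probing a partition.** The following rules select a family $F(z)$ of disjoint cells.

**Algorithm 3: Probe with $z$**

Start at the root cell.

1. At a ball cell with $i=G$, select it. At any other terminal ball cell, select it if $\|z-a\|\le1+\varepsilon$. At a nonterminal ball cell, visit all children.
2. At a shell cell, select it and go no deeper if it is terminal or if $s^2+\|z-a\|^2<c_0^2$.
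3. At any other shell cell, visit the children with $\langle g_p,u\rangle\ge(\alpha-2\varepsilon)t$. Here $u=(z-a)/\|z-a\|$, or a fixed unit vector if $z=a$.

**Searching a table tree.** Call a code *acceptable* for a query vector $z$ if it is within $(1+8\varepsilon)c_0$ units of $z$. Testing a code takes $O(K)$ time.

**Algorithm 4: Table Tree Search with cap $k$**

Visit the root. Perform these steps for $j=0,\dots,L$, stopping as soon as $k$ distinct acceptable codes have been found.

1. Test $k\lceil2m\ln n\rceil$ independent uniform samples from the codes in the visited nodes of depth $j$, if there are any.
2. Test all codes in the visited leaves of depth $j$.
3. At each other visited node of depth $j$, visit the children corresponding to $F(\varphi_{j+1}(z))$.

**Range query.** Let $q'$ be $Aq$ after the scaling and translations of Section 4.2. Enumerate the cubes within distance $r$ of $q'$, treating each cube as a box of integer points. In a crowded cube, search its table trees. In any other cube, find the occupied subcubes by binary search and test their corners. Return the points of the acceptable subcubes found, up to the cap.

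A subcube has diameter at most $\varepsilon r$. Hence every returned point is within $c_1r$ of $q'$, where $c_1=(1+11\varepsilon)c_0$.

**Algorithm 5: $c$-$k$-ANN Query**

1. If $k+w>n$, answer by scanning the dataset.
2. Otherwise, run range queries with cap $k+w$ at increasing radii until one returns $k+w$ points, or the radii run out.
3. Take the answers for the last two radii used, together with $E(q)$. Return the $k$ of these points nearest to $q$ in the original space, in order of distance.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

**Lemma 2.** Fix $q$. With probability at least $1-n^{-C-1}$,

$$\frac{\|y(o)-y(o')\|}{\sqrt K}\in(1\pm\varepsilon)\|o-o'\|\quad\text{for all }o,o'\in\mathcal D,$$

$$\frac{\|y(o)-Aq\|}{\sqrt K}\in(1\pm\varepsilon)\|o-q\|\quad\text{for all }o\in\mathcal D\setminus E(q).$$

*Proof.* Let $e$ be a segment on the path of $o$ that loses at least one plane. Write $\omega=\omega(e)$, and let $\delta_e$ be its discarded contribution. This vector has at most $\omega$ nonzeros, each of absolute value below $\ell_e/\omega^6$. The point $o$ also differs from the representative by less than $\ell_e/\omega^6$ in each coordinate.

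Let $p$ be a data point or the query, and suppose its shift lies outside $Q_e$. Since $e$ is safe,

$$\|o-p\|\ge\ell_e(\omega^{-3}-\omega^{-6})\ge\frac{\ell_e}{2\omega^3}.$$

As $\omega\ge w\ge4$, it follows that

$$\|\delta_e\|\le2\omega^{-5/2}\|o-p\|\le\|o-p\|/w^2.\tag{1}$$

A path has at most $w$ segments. For two data points, the contributions of their common segments cancel, and (1) applies to all the others. Thus

$$\|(\tilde o-\tilde o')-(o-o')\|\le\frac2w\|o-o'\|.$$

If a pruned segment of $o$ has the shifted query in $Q_e$, then $o\in E(q)$, because $e$ is not heavy. For every other $o$, (1) gives $\|\tilde o-o\|\le\|o-q\|/w$.

The vectors $\tilde o-\tilde o'$ and $\tilde o-q$ do not depend on $A$. Apply Lemma 1 with error $\varepsilon/2$ to these at most $n^2$ vectors. ∎

**Lemma 3.** There is a constant $\kappa>0$ such that, for every $\mu$ and $z$:

1. Each $x\in\operatorname{supp}\mu$ with $\|x-z\|\le1$ lies in a cell of $F(z)$ with probability at least $1-m^{-\kappa}$.
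2. $\mathbb E|F(z)|\le m^{\rho'}$.
3. $\mathbb E\,\mu\big(\bigcup F(z)\big)\le m^{\rho'-1}+2\mu\big(B(z,(1+\varepsilon)c_0)\big)$.

*Proof.* **Shell cells.** Consider a nonterminal shell cell $(S,a,s,i)$. Here $s>\varepsilon$, and every $x\in S$ has $\lambda s<\|x-a\|\le s$. Put $s'=\|z-a\|$, and define $u$ as in Algorithm 3. Call $x$ *typical* if $|\langle x-a,u\rangle|<\varepsilon s$.

If $\langle x-a,u\rangle\ge\varepsilon s$, then

$$\|x-(a+\varepsilon su)\|\le s\sqrt{1-\varepsilon^2}\le s(1-\varepsilon^2/2).$$

The point $a+\varepsilon su$ is within $\varepsilon^2s/4$ of $\mathcal N$. So all such $x$ lie in one ball of radius $\lambda s$ centered in $\mathcal N$. Since peeling stopped, their mass is below $\mu(S)/T$. The same holds for $-u$. Typical points therefore carry at least a $1-2/T$ fraction of the mass of $S$.

If $s^2+s'^2<c_0^2$, each typical point satisfies

$$\|x-z\|^2\le s^2+s'^2+2\varepsilon ss'\le(1+\varepsilon)c_0^2.\tag{2}$$

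**One split.** Now suppose $s^2+s'^2\ge c_0^2$. Put $\theta=(1-\varepsilon)(\alpha-5\varepsilon)^2$, so that $\theta\ge\alpha^2-11\varepsilon$. By the Gaussian tail bound, the expected number of visited children is at most $T^{1-\theta}$.

Fix $x\in S$, and let $\gamma=\langle x-a,u\rangle/\|x-a\|$. The assignment of $x$ depends only on the components of the $g_p$ along $x-a$. Conditioned on its assignment to $g_p$,

$$\langle g_p,u\rangle=\gamma\xi+\sqrt{1-\gamma^2}\,Z,$$

where $\xi\in[t,2t]$ and $Z$ is an independent standard normal.

For typical $x$ we have $|\gamma\xi|\le3\varepsilon t$, so its child is visited with probability at most $T^{-\theta}$. The expected mass of the visited children is therefore at most

$$(2/T+T^{-\theta})\mu(S)\le3T^{-\theta}\mu(S).\tag{3}$$

Next suppose $\|x-z\|\le1$. Then $s'>0$, since otherwise $\|x-z\|>\lambda c_0>1$. By the law of cosines,

$$\gamma\ge\frac{\|x-a\|^2+s'^2-1}{2\|x-a\|s'}\ge1-\frac1{\|x-a\|^2+s'^2}\ge1-\frac1{\lambda^2c_0^2}\ge\alpha-\varepsilon.$$

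Thus the child of $x$ is missed with probability at most $e^{-\varepsilon^2t^2/2}=T^{-\varepsilon^2(1-\varepsilon)}$. The probability that $x$ has no child is $\exp(-\Omega(T^\varepsilon/t))$. No other rule loses such a point, and its path has at most $G$ splits. This proves part 1.

**Counting cells.** Each pass of the peeling loop removes at least a $1/T$ fraction of the remaining mass. A peeled cell therefore has at most $T\ln m+2$ ball children. There are only constantly many ways to interleave at most $M$ radius reductions with at most $G$ splits. Hence

$$\mathbb E|F(z)|=O\big((T\ln m)^MT^{G(1-\theta)}\big)=O(m^{1-\theta+\varepsilon}\ln^Mm)\le\tfrac12m^{\rho'}.$$

This proves part 2.

**Counting mass.** Peeling only partitions a cell. By (3), the selected cells with counter $G$ have expected total mass at most $3^Gm^{-\theta}\le\frac12m^{\rho'-1}$. The selected terminal shell cells contribute at most $\mathbb E|F(z)|/m\le\frac12m^{\rho'-1}$.

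Every other selected cell has at least half of its mass in $B(z,(1+\varepsilon)c_0)$. For a shell cell this follows from (2). For a ball cell with $s\le\varepsilon$, all points are within $1+2\varepsilon\le c_0$ of $z$. The selected cells are disjoint, which proves part 3. ∎

Call a code $v$ *faithful at level $j$* if $A_j/\sqrt{K'}$ preserves the norms of $v$, $z$ and $v-z$ within $1\pm\varepsilon$. This fails with probability at most $1/m$. For a faithful code, neither image is replaced by $0$, and rounding changes their distance by at most $\varepsilon$. Therefore

$$\|v-z\|\le1\ \Longrightarrow\ \|\varphi_j(v)-\varphi_j(z)\|\le\frac{1+\varepsilon}{1+3\varepsilon}+\varepsilon\le1,\tag{4}$$

$$\|\varphi_j(v)-\varphi_j(z)\|\le(1+\varepsilon)c_0\ \Longrightarrow\ \|v-z\|\le\frac{(1+2\varepsilon)(1+3\varepsilon)}{1-\varepsilon}c_0\le(1+8\varepsilon)c_0.\tag{5}$$

**Lemma 4.** Algorithm 5 answers a $c$-$k$-ANN query correctly with high probability.

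*Proof.* We first show that the range answers are complete. A projected point within $r$ of $q'$ has a code within one unit of the query vector. In an uncrowded cube, this code is tested directly.

In a crowded cube, (4) and Lemma 3(1) show that a table tree search, if run to the end, misses the code with probability at most $L(m^{-1}+m^{-\kappa})=n^{-\Omega(1)}$. Constantly many independent trees reduce this to $n^{-C-3}$. If any search stops early, the range query reaches its cap. A union bound over the points and the $O(\log n)$ radii gives completeness, except with probability $n^{-C-1}$.

Assume completeness and the conclusion of Lemma 2. The largest radius reaches the cap, so Algorithm 5 stops at some radius $r$ with $k+w$ points. At least $k$ of them lie outside $E(q)$. If $r=r_0$, their projected distances are zero. Their original distances are then zero too, and the answer is correct.

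Otherwise, normalize projected lengths so that Lemma 2 has scale factor one. Fix $i\le k$, and put $r_i^*=\|o_i^*-q\|$.

- **Case 1: $(1+\varepsilon)^2r_i^*\le r$.** Each of $o_1^*,\dots,o_i^*$ is either exceptional or returned at radius $r/(1+\varepsilon)$. The $i$-th output has distance $r_i^*$.
- **Case 2: $(1+\varepsilon)^2r_i^*>r$.** At least $k$ candidates have original distance at most
$$\frac{c_1r}{1-\varepsilon}\le\frac{c_1(1+\varepsilon)^2}{1-\varepsilon}\,r_i^*\le c\,r_i^*.\qquad∎$$

### 5.2 Parameter Settings

Given $c,\eta,C$, choose the parameters in this order.

1. Choose rational $c_0\in(1,c)$ and $0<\varepsilon\le\alpha^2/20$ with $c_1(1+\varepsilon)^2/(1-\varepsilon)\le c$ and $\rho(c_0)+16\varepsilon\le\rho(c)+\eta$. In particular, $\rho'<1$ and $16\varepsilon\le\eta$.
2. Let $K$ be the least perfect square with $2n^2e^{-\varepsilon^2K/32}\le n^{-C-1}$.
3. Choose a constant $h$ with $K(4\varepsilon^{-2}2^{-h}+2^{1-h/2})\le\varepsilon\ln n$.
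4. As a function of $m$, let $K'$ be the least perfect square with $6e^{-\varepsilon^2K'/8}\le1/m$.
5. Algorithm 2 creates $m^{O(1)}$ cells and needs only centers of norm at most $2R$. Thus, for some constant $C_0\ge1$ independent of $L$, building, tabulating and probing a partition take at most $m^{C_0}$ time and space. Set $L=\lceil2C_0/\varepsilon\rceil$, so that $m^{C_0}\le n^\varepsilon$.

Only the Gaussian tests in Algorithms 2 and 3 need real numbers. Each compares a standard normal variable with a threshold, and there are polynomially many tests. Using $O(\log n)$ bits of precision changes the outcome with probability at most any prescribed inverse polynomial. The polylogarithmic overhead is included in $m^{C_0}$. All worst-case running times are polynomial, so the expected bounds are also unaffected.

### 5.3 Complexity Analysis

**Lemma 5.** For $n$ vectors of total weight $W$, we have $\sum_e\omega(e)\le3W$. Their plane order and their segments can be computed in $O(W)$ time.

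*Proof.* **Weights.** At a branching node, the child segment containing the lightest vector weighs no more than any sibling. The representative of each other child represents no higher segment, so no vector occurs twice in that role. The children of branching nodes therefore have total weight at most $2W$. At most one segment remains.

**Records.** List the nonzero entries of each vector by the position of their leading 1, most significant first, and then by index. For each $j$, give an integer label to the list of indices whose leading 1 is in plane $j$. Labels agree exactly when the lists agree. Bucket sorting and string sorting do this in $O(W)$ time.

The *record* of a vector has $w$ letters. Letter $j$ consists of label $j$ and the sequence of $j$-th bits of the listed entries, padded with zeros. The first $j$ labels identify the initial entries of the list, and all later entries vanish in the first $j$ planes. Hence two vectors share $j$ initial planes exactly when their records share $j$ initial letters.

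**Halving.** We order the records so that equal prefixes are contiguous. In round $i$, a record has $p=w/2^i$ letters. It is stored as $p$ labels and a list of $p$-bit fields, packed $2^i$ to a $w$-bit word. It inherits the weight $\omega$ of its original vector and occupies $O(\omega/2^i)$ words.

If $p=1$, sort the records as strings, ignoring trailing zero words. Otherwise, cut each record into its first and last $p/2$ letters. With masks and shifts, each pair of packed words yields one word of upper half-fields and one word of lower half-fields in constant time. This permutes the field positions in the same way for all records.

Group equal first halves by string sorting, again ignoring trailing zero words. Pass the following to the next round:

- one first half per group, taken from its lightest member;
- the second halves of all members of groups of size at least two.

The recursive call ranks these half-records. Sort the current records by the rank of the first half and then, within each group, by the rank of the second half. By induction, equal prefixes are contiguous.

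Each round multiplies the total weight by at most $3/2$. Round $i$ thus costs $O((3/4)^iW+n)$, and the total is $O(W+n\log w)=O(W)$.

**The trie.** The common prefix length of two adjacent vectors can be found in time proportional to their weights. These lengths determine the segments. Finally, sort the children of every branching node by their first planes, read from their representatives. This costs $O(n+\sum_e\omega(e))$ and yields the plane order. ∎

**Lemma 6.** Let a sign matrix $A$ with $K=O(\log n)$ rows be stored with each column as a $K$-bit string. Let $\Omega(\log n)\le\omega\le n^{O(1)}$. If an integer vector $v$ has at most $\omega$ nonzeros, each of absolute value $\omega^{O(1)}$, then $Av$ can be computed exactly in $O(\omega)$ time.

*Proof.* It suffices to multiply by the 0/1 matrix that marks the positive entries of $A$. Separate $v$ by sign and write its entries in base $b=\lceil\sqrt\omega\rceil$. This leaves $O(1)$ products with entries in $[0,b)$. Group the columns by the value of the corresponding entry.

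Within a group, give every column multiplicity 1. Three strings of multiplicity $2^p$ can be replaced by their bitwise XOR, with multiplicity $2^p$, and their bitwise majority, with multiplicity $2^{p+1}$. This preserves the sum in every row, takes constant time, and reduces the number of strings by one. So all replacements together cost $O(\omega)$.

At most half as many strings reach each next multiplicity, and at most two remain at each. Every group therefore ends with $O(\log\omega)$ strings.

Choose $f=O(\log\omega)$ with $2^f>b\omega$. Keep one accumulator for each residue of the row index modulo $f$, with an $f$-bit field for each of its rows. For each remaining string and each residue, a shift and a mask place the relevant bits in these fields. Multiply by the string's multiplicity and its group's value, and add the result to the accumulator. No field overflows.

This step costs $O(b\log^2\omega)=O(\omega)$. Preparing the mask and reading the results cost $O(K)=O(\omega)$. ∎

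**Theorem 1 (JL in input-sparsity time).** Fix $\varepsilon\in(0,1/2)$. In the model of Section 3.2, Algorithm 1 runs in expected time $O(\mathrm{nnz}(\mathcal D)+d+n\log n)$. It outputs vectors $y(o)\in\mathbb Z^K$, with $K=O(\log n)$. With high probability, the map $o\mapsto y(o)/\sqrt K$ preserves all pairwise distances in $\mathcal D$ within $1\pm\varepsilon$.

*Proof.* Lemma 2 gives the distortion. Let $W=\sum_o\omega(o)=O(N)$. Drawing $A$ costs $O(d)$, and building the trie costs $O(W)$. All zero coordinates shift to the same value, so testing a segment for safety costs $O(\omega(e))$. We bound the products in three classes.

*Safe segments that are not heavy.* The kept contribution is a power of two times an integer vector with entries $O(\omega(e)^6)$. By Lemmas 5 and 6, the total cost is $O(W)$.

*Heavy segments.* Multiply one plane at a time, at cost $O(\omega(e))$ each. The weight of a heavy segment is at most $1/w$ times the total weight of its points. Each of the $w$ planes therefore costs $O(W/w)$ over all heavy segments.

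*Unsafe segments.* Again multiply one plane at a time. A point $o$ has at most $\omega(o)$ distinct coordinate values. After shifting, each is uniform modulo every possible $\ell_e$. A union bound over these values and the $w$ side lengths shows that $o$ represents an unsafe segment with probability at most

$$w\cdot\omega(o)\cdot\frac2{\omega(o)^3}\le\frac2w.$$

The segments it represents contain at most $w$ planes in total, so they cost $O(w\,\omega(o))$. The expected cost over all points is $O(W)$.

Adding the results down the trie takes $O(nK)$ time. ∎

**Lemma 7.** A range query enumerates at most $n^\varepsilon$ cubes in expectation.

*Proof.* Let $b=2^h\ell$. The number of cubes is at most

$$\sum_Q\exp\big(2^h(r^2-\operatorname{dist}(q',Q)^2)/b^2\big).$$

Apart from the factor $\exp(2^hr^2/b^2)$, this sum is a product over coordinates. Under the random translation, these factors are independent, each with expectation

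$$1+\frac2b\sum_{j\ge1}e^{-2^hj^2/b^2}\le1+\sqrt{\pi/2^h}.$$

Also $2^hr^2/b^2\le4K\varepsilon^{-2}2^{-h}$. The choice of $h$ gives the bound. ∎

The cubes can be listed one coordinate at a time, discarding a partial choice once its squared distance exceeds $r^2$. Every surviving choice extends to a cube, so the cost is $O(K)$ per cube.

**Lemma 8.** For $k\le n$, Algorithm 4 takes expected time $O((n^{\rho'}+k)n^\varepsilon\log^2n)$.

*Proof.* By Lemma 3(2), the expected number of visited nodes is at most $\sum_{j\le L}m^{j\rho'}=O(n^{\rho'})$. An internal node, or a leaf of depth less than $L$, costs $O(n^\varepsilon\log n)$. Sampling, using prefix sums of the node sizes, costs $O(km\log^2n)$. It remains to count the codes reached at depth $L$.

The visited nodes of depth $j$ hold disjoint sets. Let $n_j$ be their total size, with $n_j=0$ if the search has stopped. Let $a_j$ be the number of acceptable codes among them. Condition on the history up to the start of depth $j$. This history is independent of $A_{j+1}$ and of the random bits of the partitions at depth $j$.

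Suppose $a_j\ge k+n_j/m$. Until the search stops, each sample is a new acceptable code with probability at least $1/m$. Each of the $k$ batches of $\lceil2m\ln n\rceil$ samples fails to find one with probability at most $n^{-2}$. The search continues with probability at most $1/n$, so the conditional expectation of $n_{j+1}$ is at most 1.

Otherwise, apply Lemma 3(3) at each visited internal node. By (5), a code whose image is within $(1+\varepsilon)c_0$ of the query's image is acceptable or unfaithful. The conditional expectation of $n_{j+1}$ is therefore at most

$$m^{\rho'-1}n_j+2(a_j+n_j/m)\le5m^{\rho'-1}n_j+2k.$$

The last bound covers both cases. Since $n_0\le n\le m^L$ and $L$ is constant, $\mathbb E\,n_L=O(n^{\rho'}+k)$. ∎

**Theorem 2 (Linear-time indexing).** Fix $c>1$ and $\eta>0$. In the model of Section 3.2, LIN-LSH is built in expected time

$$O(\mathrm{nnz}(\mathcal D)+d+n\log n).$$

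The finished index occupies $O(n+d)$ words in addition to the dataset. For every $k\le n$ and every query independent of the random bits, it returns a correct $c$-$k$-ANN answer with high probability, in expected time

$$O\big(n^{\rho(c)+\eta}+(\bar d+k)n^\eta+k\bar d\big).$$

*Proof.* Correctness is Lemma 4.

**Indexing.** Encoding costs $O(N)$ by Theorem 1. Sorting the projected points costs $O(n\log n)$ by Lemma 5. One pass per radius over the common prefix lengths finds the crowded cubes, in $O(n\log n)$ time overall. We list them by radius and position in the plane order.

Let $\nu_\ell$ be the number of occupied dyadic cubes of side $\ell$. A crowded cube has at least two codes, so the crowded cubes with subcube side $\ell$ have at most $2(\nu_\ell-\nu_{2^h\ell})$ codes together. Over all powers of two $\ell$, this sum telescopes to at most $2hn$. Each $\ell$ serves $O(1)$ radii. Thus the roots of all table trees hold $O(n)$ codes in total.

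Extracting a code and computing its $L$ images takes $O(\log n)$ time by Lemma 6. A code belongs to $O(1)$ cells per partition, and hence to $O(1)$ nodes of its table tree. An internal node holds more than $n^\varepsilon\ge m^{C_0}$ codes. Its histogram, partition and routing table therefore take time and space proportional to its size.

So the table trees take $O(n\log n)$ time and $O(n)$ words. The two plane orders and the masks take $O(n)$ words, and $A$ takes $O(d)$ words. The vectors $y(o)$ are then discarded.

**Queries.** Computing $q'$, finding $E(q)$, and performing one binary search each take $\bar d\log^{O(1)}n$ time. An uncrowded cube needs $O(n^\varepsilon)$ binary searches. The table trees use randomness independent of the translation. By Lemmas 7 and 8, all range queries together have expected cost at most

$$n^{2\varepsilon}(n^{\rho'}+k+\bar d)\log^{O(1)}n.$$

Verifying and sorting the final $O(k+w)$ candidates costs $O((k+w)(\bar d+\log n))$. This also covers the scan when $k+w>n$. The choices in Section 5.2 give the stated bound. ∎

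**Corollary 1 (Insertions).** Suppose an upper bound $n$ on the number of points is known. Under the assumptions of Theorem 2, after $O(d)$ initialization time, a point $o$ can be inserted in amortized expected time $O(\mathrm{nnz}(o)+\log n)$. Queries remain correct with high probability and take expected time $O(n^{\rho(c)+\eta}+k\bar dn^\eta)$.

*Proof.* Use the method of Bentley and Saxe [8] in base $b=\lceil n^{\eta/2}\rceil$. Keep fewer than $b$ blocks of each size $b^i$, and merge $b$ equal blocks into one. Scan the singleton blocks. Index the others by Theorem 2 with slack $\eta/2$, using one matrix $A$ drawn at initialization. These blocks have size $n^{\Omega(1)}$, so the theorem applies with a larger constant $C$. Each point is indexed $O(1/\eta)$ times.

Query all $O(b)$ blocks, taking a block whole if it has fewer than $k$ points, and keep the best $k$ answers. If a block contains $j$ of the true first $i$ neighbors, it returns at least $j$ points within $c\|o_i^*-q\|$. Summing over the blocks proves correctness. ∎

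**Theorem 3.** Suppose the data are given as a dense array. For every $c$, a randomized algorithm that reads at most $nd/100$ entries during indexing and one query has worst-case success probability at most $1/5+1/n$ for $c$-$1$-ANN.

*Proof.* Let the points be independent, uniformly random standard basis vectors, and let $q=0$. For each point, the probability of finding its nonzero entry within the first $d/10$ reads of that point is at most $1/10$. At most $n/10$ points receive more reads. So the algorithm finds at most $n/5$ nonzero entries in expectation.

Now replace a uniformly random point by $0$. It becomes the only correct answer. The execution changes only if the original execution read that point's nonzero entry. The original output names that point with probability at most $1/n$. ∎

## 6 Conclusions

On a word RAM with polynomially bounded integer data and fixed accuracy parameters, both JL projection and ANN indexing with query exponent $(2c^2-1)/c^4+\eta$ take expected time $O(\mathrm{nnz}+d+n\log n)$. For dense data with $d\ge\log n$, this is the indexing time of DET-LSH, and it cannot be improved.

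The constants are large, and we make no claim of practical speed. The projection uses word operations and depends on the dataset, so it does not give an oblivious JL transform with $O(d)$ arithmetic operations. We also leave open whether linear indexing time permits a query exponent below $(2c^2-1)/c^4$.
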